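\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ed}{\tilde\epsilon_d}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\erfc}{erfc}

\begin{document}

\title{A direct proof of freezing in the Random Language Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
De Giuli derived, in a semi-annealed approximation, a freezing transition of the Random Language Model at $x_c=1/8$, in the limit of $N\to\infty$ hidden symbols at fixed $x=\ed\log N$. We give an elementary proof for the quenched model, without pattern counting or saddle points. It covers the hidden layer of both probabilistic and weighted grammars, and corpora of any size whose sentence lengths have a bounded fourth moment, as they do at fixed emission probability. The entropy rate is $(1-1/(8x))\log N+o(1)$ for $x>1/8$ and is bounded for $x<1/8$. At the same point the energy changes branch and rule use condenses.

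For probabilistic grammars with long sentences, of depth large compared with $\log N$ and polynomially smaller than $\sqrt N$, we also prove the predicted growth law for distinct rules, up to constant factors: in the frozen phase, at fixed $n/N\geq1$, a corpus with $n$ branches uses on average of order $N(n/N)^{\sqrt{8x}}$ rules. We show that this last law is false if either the long sentences or the normalization of the grammar is dropped.
\end{abstract}

\maketitle

\section{Introduction}

Two basic measurements on a text are its entropy rate and the rate at which new items appear as it grows. The Random Language Model (RLM) \cite{RLM} asks how these behave for a typical context-free grammar. Rule weights are drawn at random, with a spread set by a temperature $\ed$, and simulations show that the entropy falls steeply as $\ed$ is lowered.

Ref.~\cite{NH} argued that this fall is not a phase transition while the number $N$ of hidden symbols is finite. Refs.~\cite{Scaling,Phase} then found the limit in which it becomes one, $N\to\infty$ at fixed $x=\ed\log N$, and related it to the Random Energy Model (REM) \cite{Derrida}. The main result of Ref.~\cite{Scaling} is a freezing transition at $x_c=1/8$, seen in the entropy, the energy, and the number of distinct rules in a corpus. Its derivation sorts derivations by their rule multiplicities, counts them using correlation volumes, replaces the disorder by a truncated average, and solves the resulting saddle-point equations. Ref.~\cite{HC} has since read off the leading entropy of a single row of the grammar from the REM. We know of no earlier proof for a corpus.

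Two obstacles separate one row from a corpus. The rows that a derivation visits are chosen by the grammar itself, so they need not be typical. Also, a weighted grammar can gain weight by using one exceptional rule many times. Here we remove the first obstacle by following at most two root-to-node paths at a time, and the second by a single counting inequality. The rest is a computation on one row. The only outside tools are textbook inequalities and Gaussian integration by parts.

Several of the ideas are borrowed. The one-row facts are classical in substance \cite{Derrida,BBM,PY}, and we reprove what we need. Ref.~\cite{NH} treats symbols at successive depths as a Markov chain. Revealing a random transition matrix along a path until the path meets itself is the method of Ref.~\cite{BCS}, where the constant $\psi(1)-\psi(1-\alpha)$ below also occurs. Splitting rules into frequent and rare ones is standard in occupancy problems \cite{GHP}. Fractional moments \cite{KP}, control of every subfamily of the random energies \cite{BK}, and integration by parts \cite{Talagrand} are familiar from other disordered systems.

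\subsection{Roadmap}

We first define the model and state the theorem. Section~\ref{sec:REM} treats one row. Section~\ref{sec:use} counts distinct rules in probabilistic grammars. Section~\ref{sec:thermo} obtains the entropy and energy, first for probabilistic and then for weighted grammars. Section~\ref{sec:cond} deduces condensation and gives the two counterexamples.

\subsection{Model definition}

A rule $r=(b\to cc')$ is a triple of symbols in $\{1,\ldots,N\}$. The $K=N^2$ rules with head $b$ form \emph{row} $b$. The grammar gives each rule an independent log-weight $X_r$ with density $\varphi(X)=\sqrt{\ed/\pi}\,e^{-\ed X^2}$, where $\ed=x/\log N$.

A corpus lives on a fixed forest of $m$ binary trees. Tree $i$ has $n_i\geq1$ branches (internal nodes), and $n=\sum_in_i$. A derivation $\sigma$ labels every node by a symbol, with $1$ at each root, and so assigns a rule $r_v$ to each branch $v$. Given the grammar, its probability is
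\begin{equation}
\text{model P:}\quad \prod_v w_{r_v},\quad w_{bcc'}=\frac{e^{X_{bcc'}}}{\sum_{j,j'}e^{X_{bjj'}}};
\qquad\qquad
\text{model W:}\quad \propto\ \prod_v e^{X_{r_v}} .
\end{equation}
We study the hidden layer. In model P the surface layer does not affect it. In model W we take the surface layer to be deterministic, as in the thermodynamics of Ref.~\cite{Scaling}.

Write $\langle\cdot\rangle$ for the average over $\sigma$ at fixed grammar, $S$ for the Shannon entropy of $\sigma$ at fixed grammar, and $\PP,\EE$ for the joint law of grammar and derivation. The observables are the number $p$ of distinct rules used, and
\begin{equation}
H_d=\frac{\EE S}{2n},\qquad E_d=2\log N-\frac1n\,\EE\sum_vX_{r_v}.
\end{equation}

The forest may vary with $N$. With $d_v$ the depth of $v$, we use three conditions.
\begin{itemize}
\item[(S)] $\sum_in_i^4=\OO(n)$.
\item[(D)] $\sum_vd_v^2\leq nN^{1-\eta}$ for some fixed $\eta>0$.
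\item[(L)] Condition (D) holds, and for each fixed $C$ only $o(n)$ branches have $d_v\leq C\log N$.
\end{itemize}
The RLM draws its trees from a branching process with emission probability $p_E>1/2$. At fixed $p_E$ the sizes have exponential tails, so a large corpus satisfies (S) by the law of large numbers. This is the standard setting. It implies (D), since $\sum_vd_v^2\leq\sum_in_i^3$. Condition (L) describes long sentences. A typical branch has depth of order $1/(p_E-1/2)$, so (L) corresponds to tuning $p_E$ towards $1/2$ as $N$ grows.

Put $\alpha=\sqrt{8x}$. As in Ref.~\cite{Scaling}, define the edge $X_*>0$ of a row and the reduced temperature $a$ by $K\varphi(X_*)=2\ed X_*=a$. Taking logarithms gives
\begin{equation}\label{edge}
X_*=\sqrt{2/x}\,\log N-\frac{\log\log N}{2\alpha}+\OO(1),\qquad a\to\alpha .
\end{equation}
The typical row sum will be
\begin{equation}
\Lambda=\begin{cases}e^{X_*},&x<1/8,\\ Ke^{1/(4\ed)}=e^{(1+\alpha^2)/(4\ed)},&x>1/8.\end{cases}
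\end{equation}
Throughout, $N$ is large. In estimates, $c$ and $C$ are positive constants that may change from line to line and do not depend on $N$ or $n$. The sign $\asymp$ means equality up to such constants.

\begin{theorem}
Fix $x>0$, $x\neq1/8$, and let $N\to\infty$. Assume (S) in model W, or only (D) in model P.

(a) If $x>1/8$ then, with $n_c=N^{3-1/(4x)}$,
\begin{gather}
H_d=\Big(1-\frac1{8x}\Big)\log N+o(1),\qquad E_d=\Big(2-\frac1{2x}\Big)\log N+o(1),\label{hot}\\
\frac{\EE p}{n}=\frac12\erfc\Big(\sqrt{\ed}\,\log\frac n{n_c}\Big)+\OO(m/n)+o(1).\label{phot}
\end{gather}

(b) If $x<1/8$ then
\begin{equation}\label{cold}
H_d=\OO(1),\qquad E_d=\big(2-\sqrt{2/x}\big)\log N+\OO(\log\log N).
\end{equation}
Under (S), $\EE p=o(n)$ whenever $n\to\infty$. In model P, moreover, $E_d=2\log N-X_*+\OO(1)$ and $H_d\to\frac12[\psi(1)-\psi(1-\alpha)]$, where $\psi$ is the digamma function.

(c) In model P, assume (L) and $n\geq N$. Put $\Theta=(n/N)e^{X_*}/\Lambda$ and $a_R=a-2\ed\log\Theta$. If $a_R$ stays in a compact subset of $(0,1)$, then
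\begin{equation}\label{pcold}
\EE p\asymp N\,\Theta^ae^{-\ed(\log\Theta)^2}.
\end{equation}
In particular, for $x<1/8$ and fixed $n/N\geq1$, $\EE p\asymp N(n/N)^{\sqrt{8x}}$, with constants independent of $n/N$.
\end{theorem}

Ref.~\cite{Scaling} writes the frozen energy both as $2\log N-X_*$ and as $(2-\sqrt{2/x})\log N$. By Eq.~\eqref{edge}, the error allowed in Eq.~\eqref{cold} is of the order of the difference between these two forms.

\section{Connection to the Random Energy Model}\label{sec:REM}

Each row is a REM with $K$ levels. Put $\xi_r=e^{X_r}/\Lambda$, and let $R_b$ be the sum of $\xi_r$ over row $b$. In this section we drop the head and write $w_j=\xi_j/R$, $j=1,\ldots,K$. Define
\begin{gather*}
h=-\sum_jw_j\log w_j,\qquad \bar X=\sum_jw_jX_j,\qquad \rho=\EE\sum_jw_j^2,\\
\kappa(t)=\sum_j\min(1,tw_j),\qquad g(t)=K\,\EE\min(1,t\xi).
\end{gather*}
Let $\omega$ be the probability $w_j$ of a rule $j$ drawn from the row. Then $\EE h=-\EE\log\omega$, $\rho=\EE\omega$, and
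\begin{equation}\label{ids}
h+\bar X=\log\Lambda+\log R,\qquad \EE\kappa(t)=t\,\EE\min\big(1,1/(t\omega)\big).
\end{equation}
Expanding $\varphi$ about $X_*$ gives the exact edge density used in Ref.~\cite{Scaling},
\begin{equation}\label{dens}
K\,\PP\big(e^{X-X_*}\in ds\big)=a\,s^{-1-a}e^{-\ed(\log s)^2}ds .
\end{equation}
Write $\|\cdot\|_q$ for the $L^q(\PP)$ norm. The maximum $X_{\max}$ of $|X_r|$ over all rules obeys $\PP(X_{\max}>u)\leq2N^3e^{-\ed u^2}$. Hence, for fixed $q$ and a suitable $C$,
\begin{equation}\label{max}
\|X_{\max}\|_q=\OO(\log N),\qquad \EE(2\ed X_{\max}-C)_+\leq1/N .
\end{equation}

\begin{lemma}[one row]\label{row}
Fix $q\geq1$.
\begin{itemize}
\item[(i)] $\|1/R\|_q$ and $\|\log R\|_q$ are bounded, and $\PP(R<(\log N)^{-C})\leq N^{-4}$ for some $C$.
\item[(ii)] $\|\kappa(t)\|_q\asymp g(t)$, uniformly in $t\geq1$.
\item[(iii)] If $x>1/8$, the log-weight of the drawn rule is within $N^{-c}$, in total variation, of a Gaussian with mean and variance $1/(2\ed)$. Also $\rho\leq N^{-c}$, $\EE\bar X=1/(2\ed)+o(1)$, $\EE h=2\log N-1/(4\ed)+o(1)$, and $\sqrt{2\ed}\log(\omega n_c/N)$ tends in law to a standard Gaussian.
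\item[(iv)] If $x<1/8$, then $\rho\to1-\alpha$, $\EE h\to\psi(1)-\psi(1-\alpha)$, and $\EE\bar X=X_*+\OO(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
We first show that, in both phases,
\begin{equation}\label{two}
\EE R^c\leq C,\qquad g(t)\geq ct^c\quad\text{for }1\leq t\leq N^c .
\end{equation}
For $x>1/8$ we have $\EE R=1$. Fix $1<\beta<\min(2,8x)$, so that
\[
\delta:=K\,\EE\xi^\beta=N^{-(\beta-1)(2-\beta/(4x))}
\]
is a negative power of $N$. Since $\min(1,s)\geq s-s^\beta$, we get $g(t)\geq t-\delta t^\beta$, which suffices. For $x<1/8$, Eq.~\eqref{dens} gives
\[
\EE R^{a/2}\leq1+K\EE[\xi;\xi\leq1]+K\EE[\xi^{a/2};\xi>1]\leq3+\frac a{1-a}.
\]
It also gives $g(t)\geq K\PP(1\leq t\xi\leq e)\geq ct^ae^{-\ed(\log t)^2}\geq ct^{a/2}$ for $1\leq t\leq e^{X_*}$. This proves Eq.~\eqref{two}.

(i) From $1-e^{-s}\geq\frac12\min(1,s)$ and independence,
\[
\PP(R<1/t)\leq e\,\EE e^{-tR}\leq e^{1-g(t)/2}.
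\]
With Eq.~\eqref{two}, this gives the tail bound and bounds $\EE[R^{-q};R\geq N^{-c}]$. The remaining event has probability smaller than any power of $N$, while $\EE R^{-2q}\leq\EE\xi^{-2q}\leq N^C$. By Cauchy--Schwarz it contributes $o(1)$. Finally $|\log R|^q\leq C(R^c+1/R)$. The same proof applies to $R'=R-\xi_1$.

(ii) The sum $B=\sum_j\min(1,t\xi_j)$ has independent terms in $[0,1]$ and mean $g(t)\geq c$. Expanding its integer powers gives $\|B\|_q\leq Cg(t)$. Since $\kappa(t)\leq B(1+1/R)$, the upper bound follows from (i) and Cauchy--Schwarz. For $A\geq1$ we have $\kappa(t)\geq B/A$ on $\{R\leq A\}$, so
\[
A\,\EE\kappa(t)\geq g(t)-\|B\|_2\,\PP(R>A)^{1/2}.
\]
The right side exceeds $g(t)/2$ for a large constant $A$.

(iii) Split $R$ into terms with $\xi\leq1$ and terms with $\xi>1$. The first part has variance at most $\delta$, and the second has mean at most $\delta$. Therefore
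\[
\EE\sum_j|w_j-\xi_j|=\EE|R-1|\leq\sqrt\delta+2\delta .
\]
This is the total variation claim, since $K\xi\,\varphi(X)$ is the stated Gaussian density. On $\{R\geq1/2\}$ we have $\sum_jw_j^2\leq4\sum_j\xi_j^\beta$, so $\rho\leq4\delta+2\EE|R-1|\leq N^{-c}$. Integration by parts gives $\EE\bar X=(1-\rho)/(2\ed)$. Next, $\log R\to0$ in probability, and by (i) also in mean. Eq.~\eqref{ids} now gives $\EE h$. The last claim follows from $\log(\omega n_c/N)=X-1/(2\ed)-\log R$, where $X$ is the drawn log-weight.

(iv) The density of $\omega$ at $u\in(0,1)$ is $Ku$ times that of $w_1=\xi_1/(\xi_1+R')$. Substituting $s=R'u/(1-u)$ in Eq.~\eqref{dens}, it equals
\[
a\,u^{-a}(1-u)^{a-1}\;\EE\Big[R'^{-a}\exp\Big(-\ed\log^2\frac{R'u}{1-u}\Big)\Big].
\]
By (i), the expectation is at most $\EE R'^{-a}\leq C$, and for each $u$ it equals $\EE R'^{-a}+o(1)$. By dominated convergence and normalization, the density tends to that of the Beta$(1-\alpha,\alpha)$ law. Likewise $\EE\omega\to1-\alpha$ and $-\EE\log\omega\to\psi(1)-\psi(1-\alpha)$, their values under that law. Eq.~\eqref{ids} then gives $\EE\bar X$.
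\end{proof}

\section{Rule use in a large corpus}\label{sec:use}

This section concerns model P under (D). Call a branch $v$ \emph{fresh} if the labels on the path from its root to $v$, both ends included, are distinct.

\subsection{One path}

\begin{lemma}[visited rows are typical]\label{one}
Let $f$ be a function of a row, and $f_b$ its value on row $b$. With $q=2+2/\eta$,
\[
\Big|\frac1n\sum_v\EE f_{\sigma_v}-\EE f\Big|\leq2N^{-\eta/2}\|f\|_q .
\]
\end{lemma}

\begin{proof}
Generate the path to $v$ from the root, revealing each row when it is first needed. Until a label repeats, every step uses a new row, so by symmetry the next label is uniform. Thus $v$ fails to be fresh with probability at most $d_v^2/N$. For $v$ chosen uniformly among the branches, this probability is at most $N^{-\eta}$. If $v$ is fresh, row $\sigma_v$ is still unrevealed and has its original law. On the other event use H\"older's inequality with $\|\max_b|f_b|\|_q\leq N^{1/q}\|f\|_q$. The error is at most $2N^{1/q-\eta(1-1/q)}\|f\|_q$, which is the stated bound.
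\end{proof}

\subsection{Two paths}

The \emph{address} of a node is the word of left and right steps leading to it from its root.

\begin{lemma}[paths rarely end together]\label{pair}
Condition on the path to $v$ carrying distinct labels $b_0=1,b_1,\ldots,b_d$. For any branch $u\neq v$, the probability that $u$ is fresh and $\sigma_u=b_d$ is at most
\[
\frac1{N(1-\rho)}+\rho^d\,\one\{u\text{ and }v\text{ have the same address}\}.
\]
This event is conditionally independent of row $b_d$ and of the rule at $v$.
\end{lemma}

\begin{proof}
The event is impossible if $u$ is an ancestor or a descendant of $v$. Otherwise it involves neither row $b_d$ nor the draw at $v$, which gives the independence.

Suppose first that $u$ and $v$ lie in different trees. A path with distinct labels uses each row at most once, and rows are independent. So the conditional probability of a given sequence of distinct labels leading to $u$ is a product of one-step probabilities $Q(b,b')$, which we now bound. If the path to $v$ has not used row $b$, then $Q=1/N$. If $b=b_i$ with $i<d$, and the two paths read children on opposite sides, then again $Q=1/N$, because the law of a row is invariant under relabelling one side. Suppose they read the same side. Two draws from a random row agree with probability $\rho\geq1/K$, and each ordered pair of distinct rules has probability $(1-\rho)/(K(K-1))\leq K^{-2}$. Hence
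\[
Q(b_i,b')\leq1/N+\rho\,\one\{b'=b_{i+1}\}.
\]

Now drop the requirement that the labels be distinct. This bounds our probability by the probability that the Markov chain with these kernels ends at $b_d$. Let $\pi_j(i)$ be the probability that the chain is at $b_i$ after $j$ steps. For $j\geq1$,
\[
\pi_j(i)\leq1/N+\rho\,\pi_{j-1}(i-1),
\]
where the second term is present only if $i\geq1$ and step $j$ towards $u$ is on the same side as step $i$ towards $v$. Iterate, using $\pi_0(i)=\one\{i=0\}$. We obtain a geometric series, plus a term $\rho^d$ if the addresses agree.

If $u$ and $v$ lie in the same tree, start the chain just below the node where their paths separate. By the same symmetry its first label is uniform. The iteration then gives only the geometric series.
\end{proof}

These two lemmas determine $\EE p$. Put $t=n/N$, and let $n_0$ be the number of branches with $\rho^{d_v}>1/N$. We claim that
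\begin{equation}\label{sandwich}
\Big(1-\frac{n_0}n-N^{-\eta}\Big)\,\EE\frac1{1+Ct\omega}\ \leq\ \frac{\EE p}n\ \leq\ (1+o(1))\,\EE\min\Big(1,\frac1{t\omega}\Big).
\end{equation}

The upper bound is trivial for $t<1$. For $t\geq1$, count each rule with $w_r\geq1/t$ once, and every other rule each time it is used. With $f=\sum_jw_j\one\{w_j<1/t\}\leq\kappa(t)/t$, Lemma~\ref{one} gives
\[
\EE p\leq N\,\EE\#\{j:w_j\geq1/t\}+\sum_v\EE f_{\sigma_v}\leq N\,\EE\kappa(t)+2N^{1-\eta/2}\|\kappa(t)\|_q .
\]
Now apply Lemma~\ref{row}(ii) and Eq.~\eqref{ids}.

For the lower bound, let $\nu_v$ be the number of fresh branches that use the rule $r_v$. Then $p\geq\sum_{v\text{ fresh}}1/\nu_v$. Condition on a fresh path to $v$, on row $\sigma_v$, and on $r_v$. Each tree has at most one node with the address of $v$, so Lemma~\ref{pair} bounds the conditional mean of $\nu_v$ by
\[
1+w_{r_v}\Big(\frac t{1-\rho}+m\rho^{d_v}\Big).
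\]
If $\rho^{d_v}\leq1/N$, this is at most $1+Ctw_{r_v}$, because $m\leq n$ and $\rho\leq1-c$. Given freshness, $w_{r_v}$ has the law of $\omega$. Jensen's inequality for $1/\nu_v$ completes the proof of Eq.~\eqref{sandwich}.

\subsection{Frozen regime}

Under (L) we have $n_0=o(n)$, so the two sides of Eq.~\eqref{sandwich} are comparable. For $t\geq1$ this gives $\EE p\asymp N\,\EE\kappa(t)\asymp Ng(t)$. Since $t\xi=\Theta e^{X-X_*}$, the substitution $u=\Theta s$ in Eq.~\eqref{dens} yields
\[
g(t)=a\,\Theta^ae^{-\ed(\log\Theta)^2}\int_0^\infty\min(1,u)\,u^{-1-a_R}e^{-\ed(\log u)^2}du .
\]
The integral is $\asymp1$ when $a_R$ stays in a compact subset of $(0,1)$. This proves part (c). The argument did not use $x<1/8$, so it includes corpora above the transition that are large enough to bring $a_R$ below $1$.

\subsection{Transition and babbling regimes}

For $x>1/8$ we have $\rho\leq N^{-c}$. Then $n_0$ counts only branches of bounded depth, so $n_0=\OO(m)$. By Lemma~\ref{row}(iii), $\log\omega$ is asymptotically Gaussian with diverging variance. Hence $\PP(|\log(t\omega)|\leq A)\to0$ for each fixed $A$, uniformly in $t$. Both expectations in Eq.~\eqref{sandwich} therefore equal
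\[
\PP(t\omega<1)+o(1)=\tfrac12\erfc\big(\sqrt{\ed}\log(n/n_c)\big)+o(1).
\]
This proves Eq.~\eqref{phot} in model P.

\section{Thermodynamics}\label{sec:thermo}

\subsection{Probabilistic grammars}

In model P each branch draws its rule from the row of its own label. Thus
\[
S=\sum_v\langle h_{\sigma_v}\rangle,\qquad \sum_v\langle X_{r_v}\rangle=\sum_v\langle\bar X_{\sigma_v}\rangle .
\]
Both $\|h\|_q$ and $\|\bar X\|_q$ are $\OO(\log N)$. By Lemma~\ref{one},
\begin{equation}
H_d=\tfrac12\EE h+o(1),\qquad E_d=2\log N-\EE\bar X+o(1).
\end{equation}
Lemma~\ref{row}(iii),(iv) and Eq.~\eqref{edge} now give all the statements about $H_d$ and $E_d$ in model P.

\subsection{Repeated rules in weighted grammars}

At fixed grammar the sentences are independent, so entropies and energies add. We therefore consider one tree, with $n$ branches, and sum over the forest at the end of each argument. The next lemma says that repetition of rules gains only a factor polynomial in $n$ per branch, whatever the tails of the weights.

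\begin{lemma}[repetition]\label{rep}
Let $y_r\geq0$ be independent, with $\EE y_r\leq1$. There is a random variable $U\geq1$ with $\EE U\leq e$ such that
\[
\sum_\sigma\prod_v\frac{y_{r_v}}{N^2}\leq(64n^4U)^n .
\]
\end{lemma}

\begin{proof}
For a set $A$ of rules, let $s(A)$ count the symbols other than $1$ that occur in it. Put $z=(4n)^{-3}$ and
\[
Y(A)=z^{|A|}N^{-s(A)}\prod_{r\in A}y_r,\qquad U=\sum_{|A|\leq n}Y(A).
\]
Read a list of $k$ rules symbol by symbol. Each of its $3k$ entries is either new, with at most $N$ choices of weight $1/N$, or equals $1$ or an earlier entry, with at most $3k$ choices. Hence $\EE U\leq\sum_{k\leq n}z^k(3k+1)^{3k}/k!\leq e$.

Given $\sigma$, let $A_j$ be the set of rules used at least $j$ times, for $j=1,\ldots,n$. Then $\sum_j|A_j|=n$. A symbol occurring in $A_j$ labels at least $j$ nodes, and at most $2n$ nodes have a label other than $1$. So $\sum_js(A_j)\leq2n$, and
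\[
\prod_v\frac{y_{r_v}}{N^2}\leq z^{-n}\prod_{j=1}^nY(A_j).
\]
The sets $A_j$ determine the multiset of rules, so at most $n!$ derivations share them. Summing gives $n!\,z^{-n}U^n\leq(64n^4U)^n$.
\end{proof}

Call a rule an \emph{outlier} if $2\ed X_r>(1+\alpha)/2$, and let $J(\sigma)$ be the number of branches that use outliers. We show that model W avoids outliers in both phases.

Put $\theta=\min(1,\alpha)$ and $\gamma=(1-\alpha)^2/(16x)$. Under the Gaussian law tilted by $e^{\theta X}$, the variable $2\ed X$ has mean $\theta$ and variance $2\ed$. The outlier threshold lies $|1-\alpha|/2$ above this mean, so outliers have tilted probability at most $N^{-\gamma}$. Also $K\EE\xi^\theta$ equals $1$ for $x>1/8$, and equals $N^4e^{-\alpha X_*}=\OO(\sqrt{\log N})$ for $x<1/8$. Lemma~\ref{rep} therefore applies to
\[
y_r=\frac{N^2\xi_r^\theta}{\log N}\,N^{\gamma\one\{r\text{ is an outlier}\}}.
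\]
Let $Z=\sum_\sigma\prod_v\xi_{r_v}$. Bounding each Gibbs probability by its $\theta$th power gives the first inequality below. Summing from the leaves to the root gives the second:
\begin{equation}\label{Z}
Z^\theta\langle N^{\gamma J}\rangle\leq(64n^4U\log N)^n,\qquad Z\geq\big(\min_bR_b\big)^n .
\end{equation}

By Markov's inequality and Lemma~\ref{row}(i), outside an event of probability $\OO((\log N)^{-3})$ we have $U\leq(\log N)^3$ and $\min_bR_b\geq(\log N)^{-C}$. Then $\langle N^{\gamma J}\rangle\leq(n\log N)^{Cn}$. If $n\leq\sqrt{\log N}$, it follows that $J\geq1$ has Gibbs probability at most $N^{-\gamma+o(1)}$. If $n>\sqrt{\log N}$, Jensen's inequality gives $\langle J\rangle\log N\leq Cn\log n$. Using $J\leq n$ on the exceptional event, we conclude that
\begin{equation}\label{J}
\EE J\leq\frac{Cn}{(\log N)^3}\quad\text{for }n\leq\sqrt{\log N},\qquad
\EE J\leq\frac{Cn\log(2n)}{\log N}\quad\text{for all }n .
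\end{equation}

\subsection{Weighted grammars above the transition}

For $x>1/8$ and $n\leq\sqrt{\log N}$, the two models nearly coincide. To see this, prune the grammar by setting $\xi_r=0$ on outliers. The remaining rules have $\xi_r\leq e^{(\alpha-\alpha^2)/(4\ed)}=N^{-c}$, and a pruned row sum $\tilde R_b$ has mean between $1-N^{-\gamma}$ and $1$. By Bernstein's inequality, \emph{all} $N$ pruned row sums are $1+\OO(N^{-c})$, for a smaller $c$, with probability at least $1-1/N$. We compare in three steps, in total variation.
\begin{enumerate}
\item Pruned model W is model W conditioned on $J=0$. Their distance is at most $\langle J\rangle$ in model W, which Eq.~\eqref{J} controls.
\item The density of pruned model W with respect to pruned model P is proportional to $\prod_v\tilde R_{\sigma_v}$. On the event above, their distance is $\OO(nN^{-c})$.
\item Pruned model P is at least as large as model P on every derivation with $J=0$. Their distance is at most $\langle J\rangle$ in model P. Its mean is $\OO(nN^{-c})$ by Lemmas~\ref{row}(iii) and \ref{one}.
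\end{enumerate}
So the distance $\tau$ between models W and P has $\EE\tau=\OO((\log N)^{-5/2})$.

By Fano's inequality applied to an optimal coupling, the two entropies differ by at most $2n\tau\log N-\tau\log\tau-(1-\tau)\log(1-\tau)$. The two energies differ by at most $2n\tau X_{\max}$. By concavity, Cauchy--Schwarz and Eq.~\eqref{max}, both bounds have mean $o(1)$ per branch.

Now return to a forest satisfying (S). Trees with $n_i>\sqrt{\log N}$ hold a fraction $\OO((\log N)^{-3/2})$ of the branches, and each branch contributes $\OO(\log N)$ to the mean entropy and energy. These trees are negligible, so Eq.~\eqref{hot} passes from model P to model W. Finally, couple the two corpora sentence by sentence. On average they differ at $o(n)$ branches, so their values of $\EE p$ differ by $o(n)$. This completes part (a).

\subsection{Weighted grammars in the frozen regime}

Let $x<1/8$, and consider again one tree, of any size. Let $k_r$ be the number of uses of rule $r$, and $\bar k_r=\langle k_r\rangle$. Since $k_r$ is an integer,
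\[
\partial\bar k_r/\partial X_r=\langle k_r^2\rangle-\bar k_r^2\geq\bar k_r(1-\bar k_r).
\]
Let $F(u)=u\log(e/u)$ for $u\leq1$, and $F(u)=1$ for $u\geq1$. This function is nondecreasing and concave, and $F'(u)\,u(1-u)\geq F(u)-2u$. Gaussian integration by parts gives
\[
2\ed\,\EE[X_rF(\bar k_r)]=\EE\big[F'(\bar k_r)\,\partial\bar k_r/\partial X_r\big]\geq\EE[F(\bar k_r)-2\bar k_r].
\]
Summing over rules,
\begin{equation}\label{ibp}
\EE\sum_r(1-2\ed X_r)F(\bar k_r)\leq2n .
\end{equation}
The factor $1-2\ed X_r$ is at least $(1-\alpha)/2>0$, except on outliers. For these we use the tangent bound $F(u)\leq4u\log N+N^{-4}$. With Eqs.~\eqref{max} and \eqref{J},
\[
\frac{1-\alpha}2\,\EE\sum_rF(\bar k_r)\leq2n+\EE\big[2\ed X_{\max}\big(4\langle J\rangle\log N+1/N\big)\big]\leq Cn\log(2n).
\]

Let $\mu_r=\bar k_r/n$ be the law of the rule at a uniformly chosen branch. Its entropy obeys $H(\mu)\leq\log n+n^{-1}\sum_rF(\bar k_r)$. Subadditivity and concavity of entropy give $S\leq nH(\mu)$. Therefore
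\begin{equation}\label{Hmu}
\frac{\EE S}n\leq\EE H(\mu)\leq C\log(2n).
\end{equation}

For the energy, use the identity $\sum_v\langle X_{r_v}\rangle=nX_*+\log Z-S$. Lemma~\ref{row}(i) and Cauchy--Schwarz give $\EE\min_b\log R_b\geq-C\log\log N$, and Jensen's inequality gives $\EE\log U\leq1$. By Eq.~\eqref{Z}, $|\EE\log Z|\leq Cn\log(n\log N)$. Summing these bounds over a forest satisfying (S), and using Eq.~\eqref{edge}, proves Eq.~\eqref{cold} in model W.

\section{Condensation and sentence length}\label{sec:cond}

Let $x<1/8$, and let $n$ again count all branches of the corpus. Consider the sentences of one given shape, and the law $\mu$ of the rule at a uniformly chosen branch of that shape. At most $\sqrt n$ rules have $\mu_r\geq n^{-1/2}$. By Markov's inequality the others have total mass at most $2H(\mu)/\log n$. The mean number of distinct rules in these sentences is thus at most
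\begin{equation}\label{shape}
\sqrt n+\frac{2n\,\EE H(\mu)}{\log n}.
\end{equation}

For a fixed shape, $\EE H(\mu)$ is bounded. In model W this is Eq.~\eqref{Hmu}. In model P it holds because $H(\mu)$ is at most the entropy of the sentence plus the logarithm of its size. Under (S), trees with more than $L$ branches hold $\OO(n/L^3)$ branches in total, and the other trees have finitely many shapes. Letting $n\to\infty$ and then $L\to\infty$ gives $\EE p=o(n)$. This completes part (b), and the theorem. \qed

\medskip
The same bound explains the two restrictions in part (c). First, at fixed $n/N$ and under (S), it gives $\EE p=o(N)$ in both models. So Eq.~\eqref{pcold} fails at fixed $p_E$. This is consistent with the caution in Ref.~\cite{Scaling} that its counting of derivations is most reliable for large trees.

Second, take $L=\lceil(\log N)^2\rceil$ and a forest of $\lceil N/L\rceil$ identical combs, each with one branch at every depth $0,\ldots,L-1$. This forest satisfies (L), and $n/N\to1$. In model P, part (c) gives $\EE p\asymp N$. In model W, Eqs.~\eqref{Hmu} and \eqref{shape} give
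\[
\EE p=\OO\Big(N\,\frac{\log\log N}{\log N}\Big).
\]
So part (c) is false for model W, although the semi-annealed theory does not distinguish the two models.

\section{Conclusion}

We have proved that the RLM freezes at $x_c=1/8$, for probabilistic and weighted grammars with the standard sentence-length statistics (S). In a probabilistic grammar a typical branch sees a typical row, and comparing two paths controls how often a rule returns. In a weighted grammar Lemma~\ref{rep} excludes outliers. The model then reduces to the probabilistic one above the transition, and one integration by parts bounds its entropy below.

The leading laws for entropy and energy agree with Ref.~\cite{Scaling}, as does the growth law for distinct rules in the setting of part (c). The terms of order one in the entropy do not. The additive constant above the transition is $0$ rather than $1/2$. In model P the frozen limit is $\frac12[\psi(1)-\psi(1-\alpha)]$, which has the predicted pole $1/(2(1-\alpha))$ but vanishes as $x\to0$ instead of following $\frac14\log8x$.

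We have not derived the amplitude in Eq.~\eqref{pcold}, the finite-$N$ rounding at $x=1/8$, or the fluctuations that change at $x=1/2$. Nor have we treated the surface layer and the applications to real text. For weighted grammars with long sentences, the correct replacement for Eq.~\eqref{pcold} remains open.

\end{document}
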